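# Spurious overlaps blur the storage capacity of attractor networks at fixed connection probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theories of forgetful attractor networks predict a sharp capacity: memories are recalled up to a critical age and lost afterwards. Benedetti, Brunel, Marinari and Pereira-Obilinovic found that, when the post-synaptic factor of the learning rule has non-zero mean, overlaps with non-retrieved memories generate a uniform input current. We ask whether this current is the same for all memories of a given age. We prove that in their model it is not, if the connection probability $c$ stays fixed as the network grows. For all parameters with non-zero mean, and with probability arbitrarily close to one, a positive fraction of the memories of any given age fades during any prescribed finite delay. We obtain more for a short, size-independent forgetting time $\tau$, under explicit stability conditions. Memories of equal age then behave as if stored with different learning rules, and a steep enough transfer function lets a positive fraction survive at any prescribed large age. As $\tau\to0$, a first order transition at capacity becomes an explicit Gaussian forgetting curve, with relative width of order $\sqrt{c\tau}$ and a position that varies from network to network. The short-$\tau$ results concern a delay $\tau^{-1/2}$ if $c<1$, and an unlimited delay if $c=1$.

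## I. Introduction

Attractor networks that overwrite old memories with new ones are a standard model of lifelong storage [1–3]. Their mean field theories are deterministic. In a large network the fate of a memory depends only on its age, and the fraction of recalled memories falls from one to zero at the capacity. In the same spirit, rigorous work on the Hopfield model at small load finds a retrieval state for every pattern [4]. Gradual forgetting has been obtained by adding randomness to learning, for example through random rehearsal [5].

In learning rules inferred from cortical data, the post-synaptic (POST) function has a negative mean [6]. Benedetti et al. [7] showed that the overlaps with non-retrieved memories then add up to a finite *spurious current* $S$. They computed its mean in the highly diluted limit and found that it raises the capacity.

Cortical connection probabilities are of order 10% [7], so it is natural to ask whether $S$ is self-averaging at fixed $c>0$. The current sums of order $cN$ overlaps, each fluctuating by $N^{-1/2}$, which suggests fluctuations of order $\sqrt c$ at every network size $N$. We show that these fluctuations persist under the recurrent dynamics and decide which memories are recalled. We derive stochastic equations for $S$ with controlled errors, and use them to prove three theorems on recall.

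The closest mechanism we know is that of Landau and Sompolinsky [8]. They added a rank-one term with entries of order $N^{-1/2}$ to independent random couplings, and found coherent activity that depends on the realization. Here such a term is created by learning, and it is correlated with all the other couplings. Our proofs use a change of measure to produce fluctuations, in the spirit of Ref. [9], together with Stein's method [10, 11] and the Gaussian change of variables formula [12].

## II. The model

We use the network of Ref. [7], with $K=cN$:

$$\dot r_i=-r_i+\Phi(\lambda_i),\qquad \lambda_i=\sum_j c_{ij}J_{ij}r_j,\qquad J_{ij}=\frac bK\sum_{\alpha\ge0}w_\alpha f(\xi_i^\alpha)g(\xi_j^\alpha),\qquad w_\alpha=e^{-\alpha/(\tau K)}. \tag{1}$$

The $c_{ij}$ are Bernoulli variables of mean $c$, the $\xi_i^\alpha$ are standard Gaussians, and all are independent. The transfer function and the PRE and POST functions are

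$$\Phi(\lambda)=\frac{r_m}{1+e^{-\beta_\Phi(\lambda-h_0)}},\qquad g(\xi)=\tfrac12\tanh\big[\beta_g(\Phi(\xi)-x_g)\big]+\text{const},\qquad f=g+\bar f,$$

with $b,\tau,r_m,\beta_\Phi,h_0,\beta_g>0$. Brackets denote the Gaussian average. The constant is fixed by $\langle g\rangle=0$, and we put $v=\langle g^2\rangle$. The values in Ref. [7] give $\bar f=-0.06$. Unless stated otherwise, **we assume $\bar f\ne0$ and keep $c\in(0,1]$ and $\tau$ fixed as $N\to\infty$.**

To recall memory $\mu$, the network starts from $r_i(0)=\Phi(\xi_i^\mu)$, as in Appendix A of Ref. [7]. Write $g^\alpha$ for the vector with entries $g(\xi^\alpha_i)$, and likewise for other functions. The overlaps and the spurious current are

$$m^\alpha=\frac1N\,g^\alpha\cdot r,\qquad S=b\bar f\sum_{\alpha\ne\mu}w_\alpha m^\alpha .$$

The initial overlap $m^\mu(0)$ tends to $m_{\rm in}=\langle g\,\Phi(\xi)\rangle>0$.

We measure ages in units of $\tau K$. A *cohort of age $\sigma$* is a deterministic set of indices whose size diverges with $N$, and on which $\mu/(\tau K)\to\sigma$ uniformly.

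## III. Stochastic Mean Field analysis

By the central limit theorem, $S(0)$ is asymptotically Gaussian with variance $\frac12c\tau b^2\bar f^2v\langle\Phi(\xi)^2\rangle$. At later times the rates depend on all patterns, and $S$ is sensitive to changes of order $N^{-1/2}$ in the rates. To follow it we introduce

$$u_k=\sum_{\alpha\ne\mu}w_\alpha^kg^\alpha,\qquad Z_k=\frac1N\,u_k\cdot r,\qquad k\ge1,$$

so that $S=b\bar fZ_1$. For $y=(S,m)$, define

$$\lambda^0=S+be^{-\sigma}f(\xi)\,m,\qquad F_\sigma(y)=-m+\langle g\,\Phi(\lambda^0)\rangle,\qquad x_\sigma(y)=bv\,\langle\Phi'(\lambda^0)\rangle .$$

The inequality $x_\sigma<1$ is the usual condition for stability against the most recent pattern [3, 7]. We also write $\lambda^0(y)$ for the vector $S\mathbf 1+bw_\mu mf^\mu$.

To describe rare memories we bias a block of older patterns. Given $\kappa\in\mathbb R$ and $L>\sigma$, let $\mathcal O$ be the set of indices with age in $[L,L+1]$. Under the law $Q_\mu$, each $\xi_j^\alpha$ with $\alpha\in\mathcal O$ is shifted by

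$$\omega_j^\alpha=\frac{\kappa\, g_j^\mu}{b\bar f\langle g'\rangle\sum_{\nu\in\mathcal O}w_\nu}. \tag{2}$$

Each shift is of order $1/N$, and $\kappa=0$ gives the original law. Put

$$\kappa_k=\frac{\kappa}{b\bar f}\,\frac{\sum_{\mathcal O}w_\alpha^k}{\sum_{\mathcal O}w_\alpha},\qquad \hat u_k=u_k-\kappa_kg^\mu,\qquad \hat Z_k=\frac{\hat u_k\cdot r}{N},\qquad G_k(y)=\frac{\hat u_k\cdot\Phi(\lambda^0(y))}{N}.$$

Then

$$S=\kappa m^\mu+b\bar f\hat Z_1,\qquad Z_k=\hat Z_k+O(|\kappa|e^{-L})\quad(k\ge2). \tag{3}$$

We work up to a time $T$, in one of two regimes.

- **(F)** All parameters and $T<\infty$ are fixed, and $\mathcal Y=\mathbb R\times[-r_m,r_m]$. Powers of $\tau$ in estimates are then read as $1$.
- **(S)** $\tau$ is small, and $\mathcal Y$ is a compact convex set on which $x_\sigma\le x_0<1$. Here $T=T_\tau$, where $T_\tau=\tau^{-1/2}$ if $c<1$ and $T_\tau=\infty$ if $c=1$.

Given $B\ge2$, a path $y$ is *admissible* on $[0,t]$ if it lies in $\mathcal Y$, is bounded by $B$ and is $B$-Lipschitz. Let $k_N=\lfloor\log^2N\rfloor$.

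**Proposition.** *Let $z\ge1$. For large $N$, with $Q_\mu$-probability at least $1-e^{-z^2}$, the following holds for all $k\le k_N$. For $y,y'\in\mathcal Y$,*

$$|\hat Z_k(0)|+|G_k(y)|\le Ckz\sqrt\tau,\qquad |G_k(y)-G_k(y')|\le Ckz\sqrt\tau\,|y-y'|. \tag{4}$$

*At every finite $t\le T$ such that $y=(S,m^\mu)$ is admissible on $[0,t]$,*

$$\frac{d\hat Z_k}{dt}=-\hat Z_k+x_\sigma(y)Z_{k+1}+G_k(y)+O\Big(\tau^{1/3}\sup_{s\le t}|Z_{k+1}(s)|+(\tau B)^{2/3}+kz\tau^{0.9}\Big), \tag{5}$$

$$\frac{dm^\mu}{dt}=F_\sigma(y)+O(\tau^{3/4}). \tag{6}$$

*The constants do not depend on $N,k,B,z,\kappa,L$. In regime (S) they do not depend on $\tau$, and they are locally uniform in $\sigma$.*

The proof is in Appendices A–C. Given $\xi^\mu$, the source $G_k(y)$ is a sum of independent variables, of size $\sqrt{c\tau}$. It is absent from the highly diluted theory. The mean current of Ref. [7] is of order $\tau$ at short forgetting times, and is part of the remainder in (5).

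## IV. Effects of the fluctuating current on recall

The first result needs no stability assumption and no small parameter.

**Theorem 1.** *Fix all parameters, an age $\sigma\ge0$, a delay $T<\infty$ and $\varepsilon>0$. There is $\pi>0$, independent of $N$, with the following property. For every cohort of age $\sigma$ and all large $N$, with probability at least $1-\varepsilon$, a fraction at least $\pi$ of the cohort satisfies*

$$|m^\mu(t)|\le m_{\rm in}e^{-t}+\varepsilon\qquad(0\le t\le T).$$

These memories fade as fast as they would without recurrent connections. There is therefore no age, not even $\sigma=0$, at which all but a vanishing fraction of the memories are recalled.

The mechanism is the following. The mean of the POST function gives neuron $j$ a net output strength proportional to the $j$th entry of $u_1$. For some memories, the neurons active in the pattern happen to be slightly more inhibitory than the others. Recalling such a memory recruits global inhibition in proportion to its own overlap. Other memories recruit global excitation.

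For short forgetting times we can follow these memories precisely. Let $m_\kappa(t)$ solve

$$\dot m=F_\sigma(\kappa m,m)=-m+\big\langle g\,\Phi\big((be^{-\sigma}f+\kappa)m\big)\big\rangle,\qquad m(0)=m_{\rm in}. \tag{7}$$

This describes a single memory whose POST function has been shifted by a constant. Call $\kappa$ *regular at age $\sigma$* if two conditions hold:

- $m_\kappa$ converges to an equilibrium at which the right side of (7) has negative derivative;
- $x_\sigma(\kappa m,m)<1$ on the closure of the range of $m_\kappa$.

**Theorem 2.** *Fix all parameters except $\tau$. Let $\kappa$ be regular at age $\sigma$, and let $\varepsilon>0$. There are $C,\tau_0>0$ such that the following holds for $\tau<\tau_0$, every cohort of age $\sigma$ and all large $N$. With probability at least $1-\varepsilon$, a fraction at least $e^{-C/\tau}$ of the cohort satisfies*

$$\sup_{t<T_\tau}|m^\mu(t)-m_\kappa(t)|\le\varepsilon. \tag{8}$$

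*If the regular value is $\kappa=0$, the expected fraction violating (8) is at most $e^{-1/(C\tau)}$.*

Thus, when $\kappa=0$ is regular, most memories follow it. Every other regular solution is followed by a positive fraction of the memories of the same network, and the order $1/\tau$ of the exponent is sharp.

The assumption $\bar f\neq0$ is essential. For the covariance rule $S$ vanishes, and (6) holds with probability $1-o(1)$ by Appendix A. If $\kappa=0$ is regular, the exceptional fraction then tends to zero as $N\to\infty$.

**Corollary.** *(a) If $bv\Phi'(0)<1$, then at every age some regular $\kappa$ has $m_\kappa(t)\to0$.*

*(b) Fix $b,\bar f,r_m,h_0,\beta_g,x_g$. There is $\sigma_1$ such that, for every $\sigma\ge\sigma_1$ and all sufficiently large $\beta_\Phi$, the value $\kappa=0$ is regular with overlap tending to zero, while another regular $\kappa$ has $m_\kappa(t)\ge0.9\,m_{\rm in}$ for all $t$.*

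In case (b), for small $\tau$, typical memories are already lost at age $\sigma_1$. A positive fraction is nevertheless recalled at age $\sigma$, which can be any prescribed multiple of $\sigma_1$.

## V. Forgetting curve of the model

We now describe the neighborhood of a first order transition. Assume that there are $\sigma_c>0$ and $0<m_-<m_c<m_{\rm in}$ such that, for $m\in[m_-,m_{\rm in}]$,

$$F_{\sigma_c}(0,m)\le0\ \text{ with equality exactly at } m_c,\qquad x_{\sigma_c}(0,m)<1,\qquad \partial_SF_{\sigma_c}(0,m_c)\ne0. \tag{9}$$

Appendix E shows that these conditions can be met with the transfer function of Ref. [7]. We call a memory *recalled* if $m^\mu(t)>m_-$ for all $t<T_\tau$. Put $\rho(\xi)=\Phi(be^{-\sigma_c}f(\xi)m_c)$, $x_c=x_{\sigma_c}(0,m_c)$, and

$$\Lambda=\frac{b\,|\bar f\,\partial_SF_{\sigma_c}(0,m_c)|}{m_c}\left(v\int_0^1\frac{w\,dw}{(1-x_cw)^2}\right)^{1/2}.$$

Let $\mathcal N$ be a standard Gaussian variable and $H(\zeta)=\mathbb P(\mathcal N>\zeta)$.

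**Theorem 3.** *Assume (9) and fix $\zeta\in\mathbb R$. As $N\to\infty$ and then $\tau\to0$, the recalled fraction of a cohort of age $\sigma_c+\zeta\Lambda\sqrt{c\tau}$ converges in distribution to*

$$H\left(\frac{\zeta-\langle\rho\rangle\,\mathcal N}{\sqrt{\langle\rho^2\rangle-\langle\rho\rangle^2}}\right). \tag{10}$$

*Its expectation converges to $H\big(\zeta/\sqrt{\langle\rho^2\rangle}\big)$.*

The iterated limit means that $\lim_{\tau\to0}\limsup_{N\to\infty}$ of the distance to the limit is zero.

The spread of firing rates in the retrieval state sets the width of the forgetting curve within one network. The mean rate sets a random shift of the whole curve, which does not average out over memories. The factor $1-x_cw$ is the denominator found in Ref. [7] for the mean spurious overlaps. Here it amplifies their fluctuations.

## VI. Conclusions

At fixed connection probability, a POST function with non-zero mean makes recall random even in an infinite network. Memories stored with identical strength have different fates. Under the conditions of Theorem 3, gradual forgetting and differences in capacity between networks follow from the learning rule alone. This is compatible with Ref. [7], since both the width in Theorem 3 and our lower bounds on exceptional fractions vanish as $c\to0$.

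Theorems 2 and 3 require small $\tau$, and we give no numerical threshold. At the forgetting times simulated in Ref. [7], only Theorem 1 is known to apply. For $c<1$ we have not proved retention beyond the delay $\tau^{-1/2}$. The obstacle is the small set of neurons with unusually large output strength.

## References

1. M. Mézard, J.-P. Nadal and G. Toulouse, J. Physique **47**, 1457 (1986).
2. B. Derrida and J.-P. Nadal, J. Stat. Phys. **49**, 993 (1987).
3. U. Pereira-Obilinovic, J. Aljadeff and N. Brunel, Phys. Rev. X **13**, 011009 (2023).
4. C. M. Newman, Neural Networks **1**, 223 (1988).
5. N. Shaham, J. Chandra, G. Kreiman and H. Sompolinsky, Sci. Rep. **12**, 13107 (2022).
6. S. Lim et al., Nat. Neurosci. **18**, 1804 (2015).
7. M. Benedetti, N. Brunel, E. Marinari and U. Pereira-Obilinovic, *Paradoxical increase of capacity due to spurious overlaps in attractor networks*, arXiv:2510.17593.
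8. I. D. Landau and H. Sompolinsky, PLoS Comput. Biol. **14**, e1006309 (2018).
9. S. Chatterjee, *A general method for lower bounds on fluctuations of random variables*, arXiv:1706.04290.
10. L. H. Y. Chen, L. Goldstein and Q.-M. Shao, *Normal Approximation by Stein's Method* (Springer, 2011).
11. S. Chatterjee, Probab. Theory Relat. Fields **138**, 305 (2007).
12. R. Ramer, J. Funct. Anal. **15**, 166 (1974).
13. R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis* (Cambridge, 1991), Sec. 5.5.
14. R. Vershynin, *High-Dimensional Probability* (Cambridge, 2018).
15. A. S. Bandeira and R. van Handel, Ann. Probab. **44**, 2479 (2016).

## Appendix A: Random matrix estimates and stability

**Notation.** The Euclidean or Hilbert–Schmidt norm is $|\cdot|$. For vectors, $\|p\|_q^q=N^{-1}\sum_i|p_i|^q$. For matrices with $N$ rows, $\|M\|_q^q=N^{-1}\operatorname{tr}(MM^\top)^{q/2}$, and $\|M\|_\infty$ is the operator norm. These norms satisfy Hölder's inequality both for the matrix product and for the entrywise product $\circ$ [13].

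Sums over $\alpha$ exclude $\mu$. Patterns with $\alpha>N^2$ have exponentially small total weight. We condition on them and absorb their direct contributions in $o(1)$. Since $|\omega|$ is bounded in $N$, the density of $Q_\mu$ has bounded second moment. Events of probability $1-o(1)$ therefore keep this property under $Q_\mu$.

Let $\vartheta$ be the bounded solution of Stein's equation $\xi\vartheta-\vartheta'=g$. Its derivative is bounded [10]. Put $\varphi=\vartheta g'$. Integration by parts gives $\langle\vartheta\rangle=\langle g'\rangle$ and $\langle\varphi\rangle=v$.

Let $\Gamma$ and $\Gamma'$ have columns $\sqrt{w_\alpha/N}\,g^\alpha$ and $\sqrt{w_\alpha/N}\,(\varphi^\alpha-v\mathbf 1)$. Put $W=\operatorname{diag}(w_\alpha)$, $\eta_{ij}=c_{ij}-c$, and

$$\tilde J=J-\frac{b\bar f}K\mathbf 1u_1^\top,\qquad \tilde J_k=\frac bc\,\Gamma'W^k\Gamma^\top,\qquad J_k=\tilde J_k+\frac{bv}K\mathbf 1u_{k+1}^\top,$$

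$$E=\eta\circ J,\qquad E_k=\eta\circ J_k,\qquad A=b\Gamma\Gamma^\top+E,\qquad A_k=c\tilde J_k+E_k .$$

The fields are exactly $\lambda=\lambda^0(S,m^\mu)+Ar$.

A *reference vector* has entries $a_i=\psi(\xi_i^\mu)$, where $\psi$ has supremum norm and total variation at most $C$. By Abel summation, it is a combination of bounded total weight of the $N$ indicators of the sets $\{j:\xi_j^\mu\le\xi_i^\mu\}$.

**Lemma 1.** *With probability $1-o(1)$, the following holds for all $k\le k_N+1$.*

*(i) $\|\Gamma\|_\infty,\|\Gamma'\|_\infty\le C$. The rows of $\Gamma$ in any set $I$ form a matrix of operator norm at most $C(\sqrt\tau+(|I|/N)^{1/3})$.*

*(ii) $\|u_k\|_q\le C\sqrt{q\tau N}$ for all $q\ge1$, and $\|J\|_2,\|J_k\|_2\le C\sqrt\tau$. The off-diagonal entries of $J,\tilde J,\tilde J_k$ are at most $N^{-1/2}\log N$ in modulus.*

*(iii) $\|\eta\|_\infty\le C\sqrt N$ and $\|\eta\circ\tilde J\|_\infty,\|\eta\circ\tilde J_k\|_\infty\le C\sqrt\tau$.*

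*(iv) Uniformly over reference vectors $a=\psi(\xi^\mu)$ and $a'$,*

$$N^{-1}\mathbf 1\cdot a=\langle\psi\rangle+o(1),\qquad |\Gamma^\top a|+|\Gamma'^\top a|\le C\sqrt{\tau N},$$

$$\|\Gamma^\top\operatorname{diag}(a)\Gamma-v\langle\psi\rangle W\|_\infty\le C\sqrt\tau,\qquad |a\cdot Ea'|+|a\cdot E_ka'|=o(N).$$

*Given patterns satisfying (i) and (ii), statement (iii) fails with probability at most $e^{-N/\log^3N}$.*

*Proof.* Cut the patterns into blocks of length $n=\lceil\tau K\rceil$. Weights in block $l$ are at most $e^{-l}$, so we can treat one or two blocks at a time and sum.

An $M\times n$ matrix of i.i.d. bounded centered entries has norm at most $C(\sqrt M+\sqrt n+t)$, outside probability $2e^{-t^2}$. Its Gram matrix is within $C(\sqrt{Mn}+n)$ of its mean, outside probability $2e^{-n}$ [14, Theorems 4.4.5 and 4.6.1]. The first bound, with $t^2=n+|I|\log(eN/|I|)$, gives (i).

For (ii), apply Chebyshev's inequality to $N^{-1}\sum_j\exp(u_{k,j}^2/C\tau N)$, and Hoeffding's inequality to the off-diagonal entries. Rows of $\Gamma$ and $\Gamma'$ have length at most $C\sqrt\tau$. By (i), the same holds for the rows and columns of $\tilde J$ and $\tilde J_k$. This bounds $\|J\|_2$ and $\|J_k\|_2$.

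By Ref. [15, Corollary 3.3], $\mathbb E\|\eta\circ M\|_\infty$ is at most a constant times the sum of the largest row length of $M$, its largest column length, and $\max|M_{ij}|\sqrt{\log N}$. Apply this after removing the diagonals of $\tilde J$ and $\tilde J_k$, which are $O(\tau)$. Convex Lipschitz functions of independent bounded variables have Gaussian concentration [14, Theorem 5.2.16]. This gives (iii) with the stated probability.

For (iv), condition on $\xi^\mu$ and take a union bound over the indicators. The four statements follow, in order, from the Glivenko–Cantelli theorem, Bernstein's inequality, the Gram bound, and Hoeffding's inequality in $\eta$. ∎

Since $E=\eta\circ\tilde J+(b\bar f/K)\,\eta\operatorname{diag}(u_1)$, and similarly for $E_k$, we obtain

$$\|E\|_q\le C\sqrt{q\tau},\qquad \|E\|_\infty\le C\sqrt{\tau\log N},\qquad \|Ep\|_2+\|E_kp\|_2\le C\sqrt\tau\big(\ell\|p\|_2+e^{-\ell^2/C}\big). \tag{A1}$$

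The last bound holds for $\|p\|_\infty\le C$ and $\ell\ge1$. It follows by separating the entries of $u_1$ or $u_{k+1}$ that exceed $\ell\sqrt{\tau N}$. Optimizing $\ell$ gives the bound $C\sqrt\tau\|p\|_2^{0.99}$.

For any continuous path $y$ in $\mathcal Y$, define the *driven network*

$$\dot r=-r+\Phi(\lambda),\qquad\lambda=\lambda^0(y)+Ar,\qquad r(0)=\Phi(\xi^\mu).$$

The true network is the driven network for its own path $(S,m^\mu)$. Let $r^0$ be the solution with $A=0$, which is a reference vector at every time. Let $D=\operatorname{diag}\Phi'(\lambda)$, and let $\Pi(t,s)$ be the propagator of $-1+DA$.

**Lemma 2.** *On the event of Lemma 1 there is $\gamma>0$ such that, for all these paths, all $s\le t\le T$, all $k\le k_N$ and all reference vectors $a$,*

$$N^{-1/2}|\Gamma^\top r|+\|Ar\|_2+\|A_kr\|_2+\|r-r^0\|_2\le C\sqrt\tau, \tag{A2}$$

$$|a\cdot Ar|+|a\cdot A_kr|\le C\tau^{3/4}N, \tag{A3}$$

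$$\|\Pi(t,s)\|_q\le C_qe^{-3\gamma(t-s)}\quad(q<\infty),\qquad \|\Pi(t,s)\|_\infty\le N^{o(1)}e^{-3\gamma(t-s)}. \tag{A4}$$

*Proof.* Consider regime (S), and put $4\gamma=1-x_0$. For a small fixed $\delta$, the condition $\|\lambda-\lambda^0\|_2\le\delta$ implies

$$b\|\Gamma^\top D\Gamma\|_\infty\le1-3\gamma. \tag{A5}$$

Indeed, (iv) gives the bound $x_0+C\sqrt\tau$ at $\lambda=\lambda^0$. The coordinates that move by at most $\sqrt\delta$ add $C\sqrt\delta$. At most $\delta N$ others remain, and they are controlled by (i). Since $\mathcal Y$ is convex, (A5) also holds for the average $\bar D$ of $D$ along a segment joining two such fields.

Writing $\Phi(\lambda)=\Phi(\lambda^0)+\bar DAr$, we get

$$\frac d{dt}\Gamma^\top r=(-1+b\Gamma^\top\bar D\Gamma)\,\Gamma^\top r+\Gamma^\top\big(\Phi(\lambda^0)+\bar DEr\big).$$

The source and the initial value have length at most $C\sqrt{\tau N}$. Hence $|\Gamma^\top r|\le C\sqrt{\tau N}$ and $\|Ar\|_2\le C\sqrt\tau$ as long as $\|Ar\|_2\le\delta$. By continuity this holds at all times, and (A2) follows.

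For (A3), use $|a\cdot\Gamma\Gamma^\top r|\le C\tau N$, $a\cdot Er^0=o(N)$ and $\|E(r-r^0)\|_2\le C\tau^{3/4}$. The same three bounds apply to $A_k$.

If $\dot p=-p+bD\Gamma\Gamma^\top p$, then $\Gamma^\top p$ decays at rate $3\gamma$ by (A5), and hence so does $p$. The propagator $\Pi_0$ without $E$ thus has operator norm at most $Ce^{-3\gamma(t-s)}$. This proves (A4) for $c=1$, where $E=0$.

For $c<1$, expand $\Pi$ around $\Pi_0$ in powers of $E$. By Hölder's inequality and (A1), the $n$th term has $q$-norm at most

$$Ce^{-3\gamma(t-s)}\,\frac{(CT\sqrt{\tau qn})^n}{n!}.$$

The series converges uniformly because $T\sqrt\tau=1$. In operator norm the same expansion gives a factor $e^{C\sqrt{\log N}}$. The argument also applies with $\bar D$ in place of $D$.

In regime (F), the bounds (A2), (A3) and the bound on $\Pi_0$ are immediate, with $\gamma=1$. The expansion is unchanged. ∎

Equation (6) follows by expanding $N^{-1}g^\mu\cdot\Phi(\lambda^0+Ar)$ to first order and using (iv), (A2) and (A3).

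## Appendix B: Derivation of the stochastic equations

Under $Q_\mu$, given $\xi^\mu$, the entries of $\hat u_k$ are independent. They have mean $O(1/N)$ and sub-Gaussian variance at most $C\tau N$. Order them by $\xi_j^\mu$ and apply Hoeffding's maximal inequality to the partial sums. Outside probability $e^{-z^2}/3$, this gives $|\hat u_k\cdot a|\le Ckz\sqrt\tau N$ for all $k$ and all reference vectors. This proves (4), because $[\Phi(\lambda^0(y))-\Phi(\lambda^0(y'))]/|y-y'|$ is also a reference vector.

Put $p=\Phi(\lambda(t))-\Phi(\lambda^0(y(t)))$. Then

$$\frac{d\hat Z_k}{dt}=-\hat Z_k+G_k(y)+\frac{\hat u_k\cdot p}N .$$

We estimate the last term in the driven network, simultaneously for all admissible pairs $(y,t)$. The estimate then applies to the true path.

### 1. Integration by parts

Fix a deterministic pair $(y,t)$. On the space of the variables $\xi_j^\alpha$, $\alpha\ne\mu$, consider the vector field and its Gaussian divergence

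$$U_j^\alpha=\frac1Nw_\alpha^k\,\vartheta(\xi_j^\alpha)\,p_j,\qquad \mathcal I(U)=(\xi-\omega)\cdot U-\operatorname{div}U .$$

Hoeffding's inequality for the sums $\sum_{\mathcal O}w_\alpha^k\vartheta(\xi_j^\alpha)$ gives $\omega\cdot U=\kappa_kg^\mu\cdot p/N+o(1)$. This holds with probability $1-o(1)$, uniformly over bounded $p$. Stein's equation therefore yields

$$\frac{\hat u_k\cdot p}N=\mathcal I(U)+\frac1N\sum_j\mathcal D_jp_j+o(1),\qquad \mathcal D_j=\sum_\alpha w_\alpha^k\,\vartheta(\xi_j^\alpha)\frac{\partial}{\partial\xi_j^\alpha}.$$

Up to a term depending only on $\xi^\mu$ and $\eta$,

$$A_{il}=\frac bK\sum_\alpha w_\alpha(c_{il}g_i^\alpha+\bar f\eta_{il})g_l^\alpha. \tag{B1}$$

Differentiation shows that $(\mathcal D_jA)r$ is the $j$th column of

$$P=bvZ_{k+1}\,\mathrm{Id}+\operatorname{diag}(A_kr)+(M_k+\beta_k\eta)\operatorname{diag}(r),$$

where

$$\beta_k=\frac{b\bar fv}K\sum_\alpha w_\alpha^{k+1},\qquad (M_k)_{ij}=\frac bK\sum_\alpha w_\alpha^{k+1}\big[c_{ij}g_i^\alpha\varphi_j^\alpha+\bar f\eta_{ij}(\varphi_j^\alpha-v)\big].$$

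Both $\beta_k$ and the entries of $M_k$ are $O(\tau)$. Lemma 1(i, ii) gives $\|M_k\|_2\le C\sqrt\tau$. By linear response,

$$\frac1N\sum_j\mathcal D_jp_j=\frac1N\operatorname{tr}\Big[D(t)P(t)+\int_0^tR(s)P(s)\,ds\Big],\qquad R(s)=D(t)A\,\Pi(t,s)D(s).$$

By (A2) and (A3), the first trace equals $(x_\sigma+O(\sqrt\tau))Z_{k+1}+O(\tau^{3/4})$.

Since $\operatorname{tr}\Gamma\Gamma^\top\le C\tau N$, we have $\|A\|_q\le C_q\tau^{1/q}$ for $q\ge2$. Hölder's inequality then gives $\|R(s)\|_2\le C\tau^{0.45}e^{-3\gamma(t-s)}$. Applying Cauchy–Schwarz to the second trace, we obtain

$$\frac{\hat u_k\cdot p}N=x_\sigma Z_{k+1}(t)+\mathcal I(U)+\beta_k\Psi+O\Big(\tau^{3/4}+\sqrt\tau|Z_{k+1}(t)|+\tau^{0.45}\!\int_0^t\!e^{-3\gamma s}|Z_{k+1}(t-s)|\,ds\Big), \tag{B2}$$

with

$$\Psi=\frac1N\sum_{i,j}\eta_{ij}\int_0^tR_{ji}(s)r_j(s)\,ds .$$

### 2. Reduction to finitely many paths

Extend paths as constants to negative times. We compare two pairs $(y,t)$ and $(y',t')$ at equal lags $s$ before their final times.

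Let $\delta=N^{-0.3}$. Classify admissible pairs by three data, each rounded to precision $\delta^2$:

- the number $\min(t,\log^2N)$;
- the value $y(t)$;
- the averages of $y$ over consecutive lag intervals of length $\delta$, up to lag $\log^2N$.

For large $N$ there are at most $\exp(N^{1/3})$ classes.

For two pairs in one class, $y-y'$ is $O(B\delta)$ on each interval and has average $O(\delta^2)$. The difference $r-r'$ solves a linear equation with generator $-1+\bar DA$ and source $\bar D\,\lambda^0(y-y')$. By (A4), the vectors multiplying $y-y'$ in Duhamel's formula are bounded and Lipschitz in time for $\|\cdot\|_2$, with constant $N^{o(1)}$.

Each complete interval therefore contributes $N^{o(1)}\delta^3$. Incomplete intervals and the mismatch of starting times contribute $N^{o(1)}\delta^2$. Lags beyond $\log^2N$ are damped by (A4). Thus

$$\|r(t-s)-r'(t'-s)\|_2\le e^{\gamma s}N^{-0.55}.$$

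Since $\|u_k\|_2\le C\sqrt N$ and $\|A\|_\infty\le N^{o(1)}$, the left side of (B2) and all terms involving $Z_{k+1}$ vary by $o(1)$ within a class. To prove (5), it thus suffices to show, for one deterministic representative of each class, that

$$|\mathcal I(U)|\le C(\tau B)^{2/3}+Ckz\tau^{0.9},\qquad|\Psi|\le C. \tag{B3}$$

The second bound is proved in Appendix C.

### 3. The Gaussian divergence

**Lemma 3.** *Let $U$ be a Lipschitz vector field with $|U|,|\nabla U|\le\varsigma$ and $\|\nabla U\|_\infty\le CN^{-0.4}$. Outside probability $2e^{-\ell}$,*

$$|\mathcal I(U)|\le C(\varsigma\sqrt\ell+N^{-0.4}\ell).$$

*Proof.* If $|\theta|\sup\|\nabla U\|_\infty\le1/2$, the map $\xi\mapsto\xi-\theta U$ is a bi-Lipschitz bijection. Changing variables gives

$$\mathbb E\Big[\det(1-\theta\nabla U)\,e^{\theta(\xi-\omega)\cdot U-\theta^2|U|^2/2}\Big]=1 .$$

The series of the logarithm gives $\log\det(1-M)\ge-\operatorname{tr}M-|M|^2$ for $\|M\|_\infty\le1/2$. Hence $\mathbb Ee^{\theta\mathcal I(U)}\le e^{3\theta^2\varsigma^2/2}$, and Chernoff's bound concludes. ∎

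**Size of $U$.** Let $\mathcal J[r]$ be the Jacobian of $\xi\mapsto Ar$ at fixed $r$. The part of (B1) containing $c_{il}$ has derivative at most $CN^{-1/2}$, as a map into the Hilbert–Schmidt norm. The other part contributes $(b\bar f/K)\,\eta\operatorname{diag}(r)\nabla u_1$ to $\mathcal J[r]$. So, for any vector $r$,

$$\|\mathcal J[r]\|_q\le C\|r\|_q\qquad(2\le q\le\infty).$$

Moreover, the entry $(i;j,\alpha)$ of $\mathcal J[r]$ is at most $Cw_\alpha(\delta_{ij}|Y_j^\alpha|+1/N)$, where $Y^\alpha=m^\alpha\mathbf 1+\eta(g^\alpha\circ r)/K$. With (A2), this gives $\|\mathcal J[r]\|_2\le C\sqrt\tau$ along the trajectory. Since $\nabla p=D\mathcal J+\int R\mathcal J$, we conclude that

$$\|p\|_2+\|\nabla p\|_2\le C\tau^{0.45},\qquad\|\nabla p\|_\infty\le N^{o(1)}. \tag{B4}$$

**Increments of $U$.** Define the distance

$$d=|e^{-\gamma t}-e^{-\gamma t'}|+\sup_{s\ge0}e^{-\gamma s}|y(t-s)-y'(t'-s)|.$$

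The weighted paths are $CB$-Lipschitz, and they are smaller than $d$ beyond lag $\gamma^{-1}\log(B/d)$. Admissible pairs therefore have a $d$-net of log-cardinality at most $C(B/d)\log(B/d)$, for $d\le1/2$.

Let $t\le t'$ and $d\le1/2$. At lag $t$ the two solutions differ by at most $C\min(1,t'-t)\le Ce^{\gamma t}d$. So do their gradients, in every finite $q$-norm.

Apply Duhamel's formula with $\Pi_0$ to $r-r'$, and use (A1) with $\ell^2=C\log(1/d)$. Gronwall's lemma costs a factor $e^{C\sqrt\tau T\ell}\le Cd^{-0.01}$, and costs nothing if $c=1$. So $\|r-r'\|_2\le Ce^{\gamma s}d^{0.99}$ at lag $s$, and $\|\lambda-\lambda'\|_2\le Ce^{\gamma s}d^{0.98}$. Since $r$ and $D$ are bounded, interpolation gives

$$\|r-r'\|_{2.1}+\|D-D'\|_{2.1}\le Ce^{\gamma s}d^{0.9}.$$

The difference $\nabla r-\nabla r'$ is propagated by $\Pi$, with source

$$(D-D')(A\nabla r'+\mathcal J[r'])+D\mathcal J[r-r'].$$

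All other factors have bounded $q$-norms for every finite $q$. Hölder's inequality and the identity $\nabla p=D(A\nabla r+\mathcal J[r])$ give

$$\|p-p'\|_2+\|\nabla p-\nabla p'\|_2\le Cd^{0.9}. \tag{B5}$$

**Cutoff.** Lemma 3 needs bounds for all $\xi$. Condition on $\eta$ and $\xi^\mu$, and let $\mathcal G$ be the set where Lemma 1 holds. In the definition of $E$, clip the entries of $u_1$ at $C'\sqrt{\tau N\log N}$. For large $C'$, this changes nothing near a point of $\mathcal G$.

Within distance $2N^{0.4}$ of $\mathcal G$, the matrices $\Gamma$ and $\eta\circ\tilde J$ move by $O(N^{-0.1})$ in operator norm. At most $CN^{0.8}$ entries of $u_1$ move by more than $\sqrt{\tau N}$. As $N^{-0.2/q}\sqrt{\log N}\le C\sqrt q$, the clipped vector still obeys the moment bounds in Lemma 1(ii).

Only these properties of $\Gamma$, $\eta$, $\eta\circ\tilde J$ and $u_1$ were used for (B4) and (B5), which therefore hold throughout this neighborhood. Multiply $U$ by an $N^{-0.4}$-Lipschitz cutoff that equals $1$ within distance $N^{0.4}$ of $\mathcal G$ and $0$ beyond distance $2N^{0.4}$. This leaves $\mathcal I(U)$ unchanged on $\mathcal G$.

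From the definition of $U$, before the cutoff,

$$|U|+|\nabla U|\le C\sqrt\tau\,(\|p\|_2+\|\nabla p\|_2),\qquad\|\nabla U\|_\infty\le N^{-1/2+o(1)},$$

and likewise for increments. Lemma 3 thus applies to each cut-off field with $\varsigma=C\tau^{0.95}$, and to each increment with $\varsigma=C\sqrt\tau d^{0.9}$.

**Chaining.** Take nets of the set of representatives at the scales $d_n=2^{-n}\sqrt\tau$, $n\ge1$, down to $1/N$. Use the whole set as the last net. Their log-cardinalities satisfy

$$\ell_n\le\min\{N^{1/3},\ C(B/d_n)\log(B/d_n)\}.$$

Apply Lemma 3 to the first net and to the links from each net to the preceding one, with $\ell=\ell_n+n+k+z^2+3$. The terms $N^{-0.4}\ell$ sum to $o(1)$. The remaining terms sum to at most

$$C\sqrt\tau\sum_nd_n^{0.9}\sqrt{\ell_n+n+k+z^2}\le C(\tau B)^{2/3}+Ckz\tau^{0.9}.$$

The total failure probability, over all $k$, is below $e^{-z^2}/3$. This proves the first bound in (B3).

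## Appendix C: The dilution term

For $c=1$ we have $\Psi=0$, so assume $c<1$. Fix $(y,t)$, the diagonal of $\eta$, and patterns satisfying the statements of Lemma 1 that do not involve $\eta$. Diagonal terms contribute $O(1)$ to $\Psi$. We may therefore take

$$\Psi=\sum_e\eta_eV_e,\qquad V_e=\frac1N\int_0^tR_{ji}(s)r_j(s)\,ds,\qquad e=(i,j),\ i\ne j.$$

Regard the $\eta_e$ as variables in $[-1,1]$. Let $\mathcal K$ be the convex set on which Lemma 1(iii) holds with doubled constants. The bounds (A4) hold on $\mathcal K$, and we set $V=0$ outside it. Then $|V|\le CN^{-1/2}$ everywhere.

Let $\Delta_e$ denote the difference between the values at $c_e=1$ and $c_e=0$. We claim that, whenever Lemma 1(iii) holds,

$$\sum_e(\Delta_e\Psi)^2\le N^{o(1)},\qquad\sum_e|\Delta_eV_e|\le C. \tag{C1}$$

Starting from such a point, the segment that flips one connection stays in $\mathcal K$. Derivatives are computed from $\partial A=\partial\eta\circ J$, $\partial\lambda=A\,\partial r+(\partial A)r$, and

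$$\partial r(s)=\int_0^s\Pi(s,s')D\,(\partial A)r\,ds',\qquad \partial\Pi(t,s)=\int_s^t\Pi(t,s')\,\partial(DA)\,\Pi(s',s)\,ds'. \tag{C2}$$

**First bound in (C1).** In any unit direction, $|\partial A|$ and $|(\partial A)r|$ are at most $N^{o(1)}$. The operator bound in (A4) gives $|\partial V|\le N^{-1+o(1)}$. Since $|\eta|\le N$, we get $|\nabla\Psi|\le N^{o(1)}$.

Along a single coordinate, $|\partial_eA|$ and $|(\partial_eA)r|$ are at most $C|J_e|$. Iterating (C2) gives

$$|\partial_e^nV|\le N^{-1-n/2+o(1)}\qquad(n=1,2,3). \tag{C3}$$

Hence $|\partial_e^2\Psi|\le N^{-1+o(1)}$. Taylor's formula and a sum over the $N^2$ coordinates give the first bound.

**Second bound in (C1).** Consider the matrices obtained from the identity by entrywise products and by left multiplication with $A$, $\Pi$, $\operatorname{diag}(r)$ and $\operatorname{diag}\Phi^{(l)}(\lambda)$, at arbitrary times. By (A4) and Hölder's inequality, each has bounded $q$-norm for every finite $q$.

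The matrix $\partial_{ij}A$ maps any vector to $J_{ij}$ times its $j$th entry times the $i$th basis vector. Induction with (C2) therefore gives

$$\partial_{ij}^nV_{ij}=N^{-1}J_{ij}^n\,\Omega^{(n)}_{ji}\qquad(n=1,2),$$

where $\Omega^{(n)}$ is a finite sum of time integrals of such matrices. Each time integration comes with an exponentially decaying propagator, so $\|\Omega^{(n)}\|_2\le C$.

Cauchy–Schwarz gives $\sum_e|\partial_eV_e|\le\|J\|_2\|\Omega^{(1)}\|_2\le C$. The sum of second derivatives has an extra factor $\max|J_e|=o(1)$. By (C3), the third order Taylor remainders sum to $o(1)$. This proves (C1).

**Concentration.** We use an argument of the type in Ref. [11]. Let $\mathsf M(\theta)=\mathbb Ee^{\theta\Psi}$. The identity $\mathbb E[\eta_eX]=c(1-c)\mathbb E[\Delta_eX]$ gives

$$\mathsf M'(\theta)=c(1-c)\sum_e\mathbb E\,\Delta_e(V_ee^{\theta\Psi}).$$

Bound each difference by $e^{\theta\Psi}(|\Delta_eV_e|+|\theta||V_e||\Delta_e\Psi|)$, evaluated at the value of $c_e$ for which $\theta\Psi$ is larger. That value has probability at least $c(1-c)$. Thus, for $|\theta|\le N^{0.4}$,

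$$|\mathsf M'(\theta)|\le\mathbb E\Big[e^{\theta\Psi}\sum_e\big(|\Delta_eV_e|+|\theta||V_e||\Delta_e\Psi|\big)\Big]\le C\mathsf M(\theta)+1 .$$

Here we used (C1) and Cauchy–Schwarz. The final $1$ accounts for the failure of Lemma 1(iii): it has probability at most $e^{-N/\log^3N}$, while $|\theta\Psi|\le CN^{0.9}$ always.

It follows that $\mathsf M(\pm N^{0.4})\le2e^{CN^{0.4}}$. Hence $|\Psi|\le2C$ outside probability $4e^{-CN^{0.4}}$. A union bound over the $\exp(N^{1/3})$ representatives completes the proof of (B3), and of the Proposition. ∎

## Appendix D: Proofs of the theorems

### 1. Counting memories in one network

By (2), $|\omega|^2$ converges in probability to

$$\mathsf h=\frac{v\kappa^2e^{2L}}{c\tau\,b^2\bar f^2\langle g'\rangle^2(1-e^{-1})^2}.$$

**Lemma 4.** *Suppose that $Q_\mu(\mathcal A_\mu)\ge1-\varepsilon/4$ for every $\mu$ in a cohort. Then for large $N$, with probability at least $1-\varepsilon$ under the original law, $\mathcal A_\mu$ occurs for a fraction at least $e^{-\mathsf h}/3$ of the cohort.*

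*Proof.* Let $\mathcal L_\mu=\exp(\omega^\mu\cdot\xi-|\omega^\mu|^2/2)$ be the density of $Q_\mu$. The cohort is disjoint from $\mathcal O$. For $\mu\ne\nu$, the product $\omega^\mu\cdot\omega^\nu$ is bounded and tends to zero in probability.

Gaussian integration shows that $\mathcal L_\mu$ and $\mathcal L_\nu$ are asymptotically uncorrelated, and so are their squares. The cohort averages of $\mathcal L_\mu$ and $\mathcal L_\mu^2$ therefore tend in probability to $1$ and $e^{\mathsf h}$.

By Markov's inequality, the average of $\mathcal L_\mu1_{\mathcal A_\mu^c}$ exceeds $1/3$ with probability at most $3\varepsilon/4$. Otherwise the average of $\mathcal L_\mu1_{\mathcal A_\mu}$ is at least $2/3-o(1)$. Cauchy–Schwarz gives the result. ∎

Below we use, for a number $x_1<1$,

$$\mathcal Z(t)=\sup_{s\le t}\ \max_{k\le k_N}\ x_1^k|\hat Z_k(s)| .$$

The last equation of the hierarchy (5) contributes only $o(1)$ through $Z_{k_N+1}$, because $|Z_{k_N+1}|\le C\sqrt N$. We also use the bounds $|m^\mu|\le r_m$ and $|\dot m^\mu|\le2r_m$, which always hold.

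### 2. Proof of Theorem 1

Work in regime (F). For large $\kappa_0$, take

$$\kappa=-\kappa_0,\qquad L=\log\kappa_0,\qquad z=\sqrt{\kappa_0},\qquad B=(1+4r_m)\kappa_0,\qquad x_1=\tfrac12 .$$

While the path is admissible, (3)–(5) and Gronwall's lemma give $\mathcal Z\le C\kappa_0^{2/3}$. Then $S+\kappa_0m^\mu$ and its derivative are $O(\kappa_0^{2/3})$. This puts $|y|$ and $|\dot y|$ strictly below $B$, so the path remains admissible up to $T$.

Suppose that $|m^\mu|\ge\varepsilon/2$. Then $|S|\ge\kappa_0\varepsilon/4$, while $\|\lambda-S\mathbf 1\|_2\le C$ by (A2). For large $\kappa_0$, the vector $\Phi(\lambda)$ is within $\varepsilon/4$ of $0$ or of $r_m\mathbf 1$ in $\|\cdot\|_2$. As $\langle g\rangle=0$, this gives $|\dot m^\mu+m^\mu|\le\varepsilon/2$.

Consequently $|m^\mu(t)|\le|m^\mu(0)|e^{-t}+\varepsilon/2$ on $[0,T]$, with $Q_\mu$-probability at least $1-e^{-\kappa_0}-o(1)$. Lemma 4 concludes. ∎

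### 3. Proof of Theorem 2

Work in regime (S). Let $\mathcal Y$ be a small closed convex neighborhood of the segment traced by $(\kappa m_\kappa,m_\kappa)$. Take $B=(1+|\kappa|)(2+4r_m)$ and $x_0<x_1<1$. Integrating (5) while the path is admissible gives

$$\mathcal Z\le\Big(\frac{x_0}{x_1}+C\tau^{1/3}\Big)\mathcal Z+C\big(z\sqrt\tau+|\kappa|e^{-L}\big).$$

For small $\tau$, therefore,

$$\mathcal Z\le C\big(z\sqrt\tau+|\kappa|e^{-L}\big). \tag{D1}$$

Given a small $\delta$, choose $z=\delta/\sqrt\tau$ and $L>\sigma$ with $|\kappa|e^{-L}\le\delta$. Then $S-\kappa m^\mu$ and its derivative are $O(\delta)$. By (6),

$$\dot m^\mu=F_\sigma(\kappa m^\mu,m^\mu)+O(\delta).$$

Continuous dependence keeps $m^\mu$ close to $m_\kappa$ until both are near the stable equilibrium. A small interval around that equilibrium then traps both. For small $\delta$, the path stays admissible and (8) holds, with $Q_\mu$-probability at least $1-e^{-\delta^2/\tau}-o(1)$.

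For $\kappa=0$ this is the second assertion. The first follows from Lemma 4, since $\mathsf h\le C/\tau$. ∎

### 4. Proof of Theorem 3

Take $\kappa=0$ and a large fixed $z$. Let $\mathcal Y$ be a small convex neighborhood of $\{0\}\times[m_-,m_{\rm in}]$. By (D1) and (6),

$$\mathcal Z\le Cz\sqrt\tau,\qquad \dot m^\mu=F_{\sigma_c}(0,m^\mu)+O(z\sqrt\tau).$$

In particular, the path stays admissible until $m^\mu$ reaches $m_-$.

Fix a small $\delta$. The unperturbed solution decreases to $m_c$ without reaching it. For small $\tau$, the overlap therefore enters $[m_c-\delta,m_c+\delta]$ in bounded time and cannot leave this interval from above. It also remains above $m_c$ for any prescribed bounded time.

Put

$$Z_k^c=\sum_{l=k}^{k_N}x_c^{\,l-k}\,\frac{u_l\cdot\rho(\xi^\mu)}N .$$

While $|m^\mu-m_c|\le\delta$, equations (4) and (5) give, for small $\tau$,

$$\frac d{dt}(Z_k-Z_k^c)=-(Z_k-Z_k^c)+x_c(Z_{k+1}-Z_{k+1}^c)+O(x_1^{-k}z\delta\sqrt\tau).$$

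This system contracts at rate $1-x_c/x_1$ in the weighted maximum norm. After a further bounded time, $S=S^\mu+O(z\delta\sqrt\tau)$, where

$$S^\mu=\frac{b\bar f}N\sum_{\alpha\ne\mu}\frac{w_\alpha}{1-x_cw_\alpha}\;g^\alpha\cdot\rho(\xi^\mu).$$

At the critical point $\partial_mF=0$, so $\partial_\sigma F=-m_c(1+\partial_mF)=-m_c$. From then on, within the interval,

$$\dot m^\mu=F_{\sigma_c}(0,m^\mu)+\Upsilon^\mu+O(z\delta\sqrt\tau),\qquad\Upsilon^\mu=\partial_SF_{\sigma_c}(0,m_c)\,S^\mu-m_c\,\zeta\Lambda\sqrt{c\tau}.$$

Given $\varepsilon>0$, choose $\delta\ll\varepsilon/z$. There are two cases.

- If $\Upsilon^\mu\ge\varepsilon\sqrt\tau$, the velocity at $m_c$ is positive, and the memory is recalled.
- If $\Upsilon^\mu\le-\varepsilon\sqrt\tau$, the overlap crosses the interval within time $4\delta/(\varepsilon\sqrt\tau)\le T_\tau/2$. It then reaches $m_-$ in bounded time.

So recall coincides with $\Upsilon^\mu>0$, except on $\{|\Upsilon^\mu|<\varepsilon\sqrt\tau\}$ and on an event of probability $e^{-z^2}+o(1)$.

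Now take finitely many distinct members of the cohort and condition on their patterns. Their contributions to one another's $S^\mu$ tend to zero in probability. The remaining terms are independent and of size $O(1/N)$. By the Lindeberg theorem, the variables $\zeta+\Upsilon^\mu/(m_c\Lambda\sqrt{c\tau})$ converge jointly to centered Gaussians with variance $\langle\rho^2\rangle$ and covariance $\langle\rho\rangle^2$. These can be written as

$$\langle\rho\rangle\,\mathcal N+\sqrt{\langle\rho^2\rangle-\langle\rho\rangle^2}\;\mathcal N_\mu,$$

with independent standard Gaussians $\mathcal N,\mathcal N_\mu$.

Let $N\to\infty$, then $\tau\to0$, and finally $\varepsilon\to0$ and $z\to\infty$. Every moment of the recalled fraction converges to the corresponding moment of (10). Since the fraction lies in $[0,1]$, this proves the theorem. ∎

## Appendix E: Learning rules satisfying the assumptions

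**Corollary (a).** Take $\kappa=-b\sup|f|$. For $m\ge0$ all fields in (7) are non-positive, and there $\Phi'\le\Phi'(0)$. Thus $x_\sigma\le bv\Phi'(0)<1$ and

$$0\le\langle g\,\Phi(\lambda^0)\rangle\le bv\Phi'(0)\,m .$$

The solution tends to $0$, which is linearly stable.

**Corollary (b).** Choose $\sigma_1\ge0$ with $be^{-\sigma_1}(1+|\bar f|)r_m\le h_0/2$. For $\kappa=0$ and $\sigma\ge\sigma_1$, all fields are at most $h_0/2$. There $\Phi'\to0$ uniformly as $\beta_\Phi\to\infty$, so the argument for (a) applies.

In the same limit, $g$ tends to two values $g_-<0<g_+$, and $m_{\rm in}\to m_1=r_mg_+\mathbb P(\xi>h_0)$. Choose $\kappa$ so that at $m=m_1$ the threshold $h_0$ lies midway between the two limiting fields. Then $F_\sigma(\kappa m,m)\to m_1-m$ uniformly near $m_1$.

The field is close to $h_0$ only where $\Phi(\xi)$ is bounded away from $0$ and $r_m$, and there $d\lambda^0/d\xi\ge\beta_\Phi/C$. Changing variables gives $\langle\Phi'(\lambda^0)\rangle\to0$. Hence $x_\sigma\to0$, and the derivative of the right side of (7) tends to $-1$. So $\kappa$ is regular, and $m_\kappa$ stays near $m_1$. ∎

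**Condition (9).** Take $\beta_\Phi=0.82$ and $h_0=2.46$, as in Ref. [7]. Put $\phi(q)=\langle g\,\Phi(qf)\rangle$. Let $q_c$ be the largest maximizer of $\phi(q)/q$, and set $m_c=\phi(q_c)$ and $be^{-\sigma_c}=q_c/m_c$. Then $F_{\sigma_c}(0,m)\le0$ for $m>0$. Its largest zero is $m_c$, which is isolated by analyticity, so $m_-$ can be taken just below it.

Let $p_+=\mathbb P(\Phi(\xi)>x_g)$ be the coding level. Send $\beta_g\to\infty$, and then $p_+,\bar f\to0$ with $bp_+$ fixed. The bounded functions $\phi/p_+$ converge to $\Phi(q)-\Phi(0)$, locally in $C^1$. Hence $q_c$ tends to the tangency point $q_*\in(h_0,2h_0)$, at which $\Phi'(q_*)>\Phi'(0)$.

Choose $1/\Phi'(q_*)<bp_+<1/\Phi'(0)$. In the limit,

$$e^{\sigma_c}=bp_+\Phi'(q_*)>1,\qquad x_{\sigma_c}=bp_+\Phi'(0)<1,\qquad \partial_SF/p_+=\Phi'(q_*)-\Phi'(0)>0 .$$

Finally, $m_c/p_+<r_m-2\Phi(0)$ and $m_{\rm in}/p_+=r_m-\langle\Phi\rangle$ in the limit. Since

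$$\langle\Phi\rangle\le r_me^{-\beta_\Phi h_0+\beta_\Phi^2/2}<0.19\,r_m,\qquad 2\Phi(0)>0.23\,r_m,$$

we have $m_c<m_{\rm in}$. All these inequalities are strict. So (9) holds for sufficiently small $p_+$, sufficiently small $\bar f\ne0$ and sufficiently large $\beta_g$.
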